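# The Exact Limit of Balancing Extreme Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Kong and Liu (WWW 2025) study how to estimate the average of $n$ ratings when each rater reports with a rating-dependent probability of at least $q$. For known $n$, they derive a lower bound on the worst-case squared loss and observe numerically that it is nearly attained unless $q$ is close to one. We determine how far this bound can be improved.

There are two regimes. When $(n-4)(1-q)\ge2$, the bound cannot be improved at all. It is the exact finite-sample minimax loss on every rating scale, and a rounded version of their aggregator attains it. Exactness fails at a sharp threshold, $n(1-q)=2+\frac1{2n}+O(n^{-2})$. Below the threshold we prove a stronger lower bound and show that it is tight to second order. Over all parameters, the original bound can be improved by a factor of at most two, and this factor is best possible.

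## 1 Introduction

Suppose you teach forty students and receive thirty-one evaluations, split about evenly between the best and the worst score. You want the average over the whole class. The nine silent students might all have loved the course, or all have hated it. Is this ambiguity the worst thing that can happen to an aggregator?

Guo, Kong and Liu [6] build a lower bound from exactly this ambiguity. Their Balanced Extremes Aggregator (BEA) is the best response to it, but the evidence that BEA does well against other opponents is numerical. Their computations also show a gap opening near $q=0.82$ for $n=10$ and near $q=0.91$ for $n=20$. They suggest that the worst case then switches to raters who are all equally reluctant to report [6, Appendix B]. We prove that these are the only two candidates for the worst case of a rounded BEA, and we locate the switch.

### 1.1 Problem Statement

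Fix $n\ge2$, $m\ge2$ and $q\in(0,1)$. We rescale the $m$ ratings to equally spaced points of $[-1,1]$. The ratings $x_1,\dots,x_n$ are i.i.d., with average $\bar x$. Independently of the others, a rater with rating $r$ reports it with probability $g_r\in[q,1]$. The rating distribution and the probabilities $g_r$ form an *information structure* $\theta$.

An aggregator $f$ knows $n$ and $q$ and sees the reported ratings. Define
$$L(f,\theta)=n^2\,\mathbb E_\theta(f-\bar x)^2,\qquad V=\min_f\max_\theta L(f,\theta).$$
Multiplying by $\big(\frac{m-1}{2n}\big)^2$ gives the squared loss on the scale $\{1,\dots,m\}$. By convexity, randomized aggregators do not help. We write
$$\varepsilon=1-q,\qquad \lambda=n\varepsilon .$$
Thus $\lambda$ is the largest possible expected number of silent raters.

**The objective.** This is the objective in the abstract of [6], and it is the one from which their lower bound and BEA are derived. Their problem statement also displays $\mathbb E(f-\mu)^2-\mathbb E(\bar x-\mu)^2$, where $\mu=\mathbb Ex_1$. That quantity differs by a cross term, and we make no claim about it.

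**Example 1.1 (Why two silent raters matter).** Here is the heuristic behind the threshold. Let the ratings be $\pm1$ and evenly split, with $n$ large and $\lambda$ fixed. If only one camp is reluctant, about Poisson$(\lambda/2)$ raters are silent, and they all agree. Not knowing which camp costs $\lambda/2+\lambda^2/4$. If both camps are reluctant, about Poisson$(\lambda)$ raters are silent, with independent signs. This costs $\lambda$. The two costs cross at $\lambda=2$.

### 1.2 Summary of Results

Let $B$ denote the lower bound of [6], recalled in Section 3.

**Many raters may be silent.** Theorem 3.2 identifies the worst case of the rounded BEA for all $n,m,q$. It gives a necessary and sufficient condition for $V=B$, and it shows that $V\le 2B$ always. The condition holds whenever $(n-4)(1-q)\ge2$. For example, at $q=0.8$ the game is solved exactly for every $n\ge14$ and every $m$. Rounding is needed: without it, the loss can exceed the optimum by a factor approaching four.

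**Few raters may be silent.** Theorem 4.1 places the end of exactness at $\lambda=2+\frac1{2n}+O(n^{-2})$. For comparison, both thresholds observed in [6] have $\lambda\approx1.8$. For fixed $\lambda<2$, Theorem 4.2 gives
$$V=\lambda+\frac{\lambda(\sqrt{1+\lambda}-1)^2+o(1)}{n},\qquad \frac VB\to\frac4{2+\lambda}.$$

## 2 Related Literature

**Robust Aggregation.** Arieli, Babichenko and Smorodinsky [1] evaluate forecast aggregators against the worst information structure. Guo, Kong and Liu [6] apply this approach to participation bias. The model, the two-point lower bound, BEA and the suggested second worst case are theirs. Their proved upper bounds concern a different aggregator and are asymptotic or carry an additive error.

We supply the exactly matching upper bound and determine where it stops matching. We know of no earlier exact solution of this game.

**Participation Bias.** Aronow and Lee [2] bound a population mean under bounded selection probabilities. Bücker [3] obtains sharp bounds that also use the response rate, with asymptotic inference. Ma et al. [10] give minimax rates under related missingness models. Dominitz and Manski [5] study prediction under squared loss with missing outcomes. Stoye [11] solves a finite-sample treatment choice problem with missing data, and also finds a change of regime when little is missing.

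Our target is the realized average of all ratings, and we seek its exact minimax squared loss.

**Exact Minimax Estimation.** Reducing bounded outcomes to binary ones by random rounding, and using symmetric beta priors, go back to Hodges and Lehmann [7, 8]. Hull [9] recently used the same rounding in experimental design. Casella and Strawderman [4] showed by a sign-change argument that a two-point prior is least favorable for a normal mean in a short interval.

We borrow these three ideas. The new difficulty is that nature also controls the reporting probabilities, and the loss need not be convex in them.

## 3 Rating Aggregation with Many Silent Raters

A *binary* structure $(p,g_+,g_-)$ gives rating $+1$ probability $p$ and rating $-1$ probability $1-p$. Let $U$ be the number of silent raters and $D$ the sum of the reported ratings. Put
$$f_\beta=\frac{D+U\tanh(\beta D)}{n}.$$
We use three families of binary structures:
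$$\theta_+(a)=(a,q,1),\qquad \theta_-(a)=(1-a,1,q),\qquad \theta_0(p)=(p,q,q).$$
The likelihood ratio of $\theta_+(a)$ to $\theta_-(a)$ is $e^{2\beta(a)D}$, where
$$e^{2\beta(a)}=\frac{aq}{1-a}.\tag{1}$$
Under the equal mixture of this pair, the posterior mean of $\bar x$ is therefore $f_{\beta(a)}$. By symmetry the Bayes loss is $B(a)=L(f_{\beta(a)},\theta_+(a))$. The lower bound of [6, Section 3] is
$$V\ge B:=\sup_{0<a<1}B(a).$$
Lemma 3.5 shows that the supremum is attained at a unique $a^*$. Write $\beta^*=\beta(a^*)$. On binary data, BEA equals $f_{\beta^*}$.

**Definition 3.1 (Rounded BEA).** Independently replace each reported rating $x_i$ by a random sign with mean $x_i$. The aggregator $f^{R}$ outputs the expectation of $f_{\beta^*}$ over this rounding.

This aggregator is deterministic. Given $\beta^*$, it is computed by convolution in $O(n^2)$ operations.

**Theorem 3.2.** *Let $C=\max_pL(f_{\beta^*},\theta_0(p))$. For all $n,m,q$,*
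$$\max_\theta L(f^{R},\theta)=\max\{B,C\}\le 2B.$$
*Moreover, $V=B$ if and only if $C\le B$. In that case $f^R$ is minimax, and the equal mixture of $\theta_\pm(a^*)$ is least favorable.*

**Proof Sketch.** The four lemmas below remove nature's options in turn. The first reduces to binary ratings. The next two show that $a^*$ is a global best reply within $\theta_\pm$, and they bound the slope of BEA. Under this slope bound, the last shows that every reporting probability may be taken to be $q$ or $1$. Complete proofs of all results are in Appendix A.

**Lemma 3.3 (Rounding).** *The worst-case loss of any binary aggregator over binary structures equals the worst-case loss of its rounded version over all structures. Hence $V$ does not depend on $m$.*

**Lemma 3.4 (Single peak).** *For $\beta\ge0$, let $\Phi_\beta(a)=L(f_\beta,\theta_+(a))$. Any zero of $\Phi_\beta'$ in $(0,1)$ is the unique maximizer of $\Phi_\beta$ on $[0,1]$.*

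**Lemma 3.5 (Slope of BEA).** *The function $B(a)$ has a unique maximizer $a^*$. It satisfies $\Phi_{\beta^*}'(a^*)=0$ and $0<\tanh\beta^*\le\frac1{n-1}$. With $r=q(1-2/n)$,*
$$\lambda\,\frac{1+q+(n-1)\varepsilon}{(1+q)^2}\le B\le\lambda\,\frac{1+r+(n-1)\varepsilon}{(1+r)^2}.\tag{2}$$

**Lemma 3.6 (Extreme participation).** *Suppose $0<\tanh\beta\le\frac1{n-1}$. For each $p$, the maximum of $L(f_\beta,(p,g_+,g_-))$ over $[q,1]^2$ is attained at a corner.*

**Example 3.7 (Why rounding is needed).** Let $m\ge4$, and let everyone hold the second-highest rating and report with probability $q$. The original BEA sees no extreme rating and imputes the midpoint. Its loss is at least $\big(\frac{m-3}{m-1}\big)^2\lambda^2$. For fixed $q$ and $n\to\infty$, (2) and Theorem 4.1 give $V\sim\lambda^2/(1+q)^2$. So the original BEA is suboptimal by an asymptotic factor of at least $\big(\frac{(m-3)(1+q)}{m-1}\big)^2$. This equals $1.96$ for $m=10$ and $q=0.8$, and it tends to $4$ as $m\to\infty$ and $q\to1$.

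## 4 Rating Aggregation with Few Silent Raters

### 4.1 Location of the threshold

**Theorem 4.1.** *For every $m$, the following hold.*

1. *If $(n-4)(1-q)\ge2$, then $V=B$.*
2. *If $\lambda\le2-10/n$, then $V>B$.*
3. *There is an absolute constant $K$ such that, for all large $n$,*
$$V=B\ \text{ if }\ \lambda\ge2+\tfrac1{2n}+\tfrac K{n^2},\qquad V>B\ \text{ if }\ \lambda\le2+\tfrac1{2n}-\tfrac K{n^2}.$$

**Proof Sketch.** We compare $B$ with $C$. A bias–variance bound on $C$, together with (2), gives the first two parts. In the remaining window $\lambda=2+x/n$, stationarity forces $\tanh\beta^*=\frac3{4n}+O(n^{-2})$. The two competing losses are then $2+\frac{12x+25}{8n}$ and $2+\frac{8x+27}{8n}$, up to $O(n^{-2})$. They cross at $x=1/2$.

### 4.2 A stronger lower bound

**Theorem 4.2.** *For all $n,m,q$ and every $\alpha>0$,*
$$V\ge\lambda\,\frac{\alpha}{\alpha+1}\left(1+\frac{1+(n-1)\varepsilon}{\alpha+n}\right).\tag{3}$$
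*For fixed $\lambda\in(0,2)$ and $n\to\infty$, the best such bound is tight to second order:*
$$V=\lambda+\frac{\lambda(\sqrt{1+\lambda}-1)^2+o(1)}{n}.$$

**Proof Sketch.** Nature plays $\theta_0(p)$ with $p$ drawn from a beta distribution. For the upper bound, the aggregator imputes $cD/n$ on nearly balanced data, with $c$ just above $1-1/\sqrt{1+\lambda}$. Elsewhere it imputes $3D/(4n)$, which guards against one-sided silence.

By (2), $B\to\lambda/2+\lambda^2/4$ in this regime, so $V/B\to4/(2+\lambda)$. Letting $\lambda\to0$ shows that the factor $2$ in Theorem 3.2 is best possible.

## 5 Conclusion

When slightly more than two raters may be silent in expectation, confusing the two extreme camps accounts for the entire minimax loss. The lower bound of [6] is then exact, and the rounded BEA is optimal. With fewer silent raters, rating-independent silence is more harmful, and the bound can be improved by up to a factor of two.

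Below the threshold we determined the value only to second order. Its exact finite-sample form remains open.

## A Omitted Proofs

For $\beta\ge0$ and integers $k$, write
$$t_k=\tanh\beta k,\qquad \tau=t_1,\qquad s_k=1+t_k,\qquad \psi(k)=(1-t_k)^2.$$
We use the addition formula $t_{k\pm1}=(t_k\pm\tau)/(1\pm\tau t_k)$ and the bound $|t_j-t_k|\le\tau|j-k|$, which follows from concavity of $\tanh$ on $[0,\infty)$.

On binary data, let $J$ be twice the number of silent positive raters. The error of $f_\beta$ is
$$e=n(\bar x-f_\beta)=J-Us_D.\tag{4}$$
Under $\theta_+(a)$ we have $J=2U$, so $e^2=U^2\psi(D)$. The symbol $\mathbb E_k$ denotes expectation with $k$ raters.

### A.1 Proof of Lemma 3.3

Round every rating $x_i$, reported or not, to a sign $y_i$ with mean $x_i$, using fresh randomness. The probability of reporting given $y_i$ is an average of numbers in $[q,1]$. So the rounded data follow a binary structure.

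Condition on the original ratings and on who reports. The error of the rounded aggregator is then the conditional mean of the binary aggregator's error for $\bar y$. Jensen's inequality gives one direction. The other holds because binary structures are allowed for every $m$, and rounding leaves binary data unchanged. ∎

### A.2 Proof of Lemma 3.4

Let $\phi_k$ be the loss conditional on exactly $k$ positive ratings. We show that $\phi_1,\dots,\phi_n$ is log-concave.

Let $S$ be the shift $(S\varphi)(j)=\varphi(j+1)$, and let $A=\varepsilon+qS$. The sequence $\psi(j)=4/(1+e^{2\beta j})^2$ is positive and log-concave. Both $S$ and $A$ preserve these properties. Any such sequence $\varphi$ satisfies
$$\varphi(i)\varphi(j+z)\le\varphi(i+z)\varphi(j)\qquad(i\le j,\ z\ge0).\tag{5}$$

Given $k$, we have $U\sim\mathrm{Bin}(k,\varepsilon)$ and $D=2k-n-U$. For $k\ge2$,
$$\sum_u\binom ku u^2\varepsilon^u(qS)^{k-u}=k\varepsilon A^{k-2}(k\varepsilon+qS).$$
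Hence $\phi_k=k\varepsilon\chi_k$, where
$$\chi_1=\psi(1-n),\qquad \chi_k=\big(S^kA^{k-2}(k\varepsilon+qS)\psi\big)(-n)\quad(k\ge2).$$
It suffices to prove $\chi_{k-1}\chi_{k+1}\le\chi_k^2$.

**Case 1: $k\ge3$.** Put $\varphi(j)=(S^{k-1}A^{k-3}\psi)(j-n)$ and $b_{j,i}=((SA)^j\varphi)(i)$. Then
$$\chi_{k-1+j}=(k-1+j)\varepsilon b_{j,0}+qb_{j,1}\qquad(j=0,1,2).$$
The operator $SA$ averages over a random shift in $\{1,2\}$. For independent such shifts $Z,Z'$ and $i,i'\in\{0,1\}$, (5) gives
$$\varphi(i)\varphi(i'+Z'+Z)\le\varphi(i+Z)\varphi(i'+Z').$$
Taking expectations, $b_{0,i}b_{2,i'}\le b_{1,i}b_{1,i'}$. Expanding the product yields
$$\chi_{k-1}\chi_{k+1}\le(\chi_k-\varepsilon b_{1,0})(\chi_k+\varepsilon b_{1,0})\le\chi_k^2.$$

**Case 2: $k=2$.** Put $\varphi(j)=\psi(j+1-n)$ and $Q=S(2\varepsilon+qS)$. Then $\chi_1=\varphi(0)$ and $\chi_2=(Q\varphi)(0)$. Since $A(3\varepsilon+qS)=(2\varepsilon+qS)^2-\varepsilon^2$, we have $\chi_3\le(Q^2\varphi)(0)$. Now (5) with $i=0$ gives $\chi_1\chi_3\le\chi_2^2$.

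Since $\phi_0=0$, the differences $\phi_{k+1}-\phi_k$ start positive and change sign at most once. Finally,
$$\Phi_\beta'(a)=n(1-a)^{n-1}\sum_{k=0}^{n-1}\binom{n-1}k(\phi_{k+1}-\phi_k)\Big(\frac a{1-a}\Big)^k.$$
By Descartes' rule of signs, $\Phi_\beta'$ has at most one zero in $(0,1)$, counted with multiplicity. It is positive near $0$, which proves the lemma. ∎

### A.3 Proof of Lemma 3.5

Take $a\ge1/(1+q)$ and $\beta=\beta(a)\ge0$. Put $h=a\varepsilon$ and $\omega=1-h$. Under $\theta_+(a)$, a rater adds $0$ to $D$ with probability $h$ and adds $\pm1$ with probability $\omega(1\pm\tau)/2$.

Let $\mu_k=\mathbb E_k\psi(D)$ and $\nu_k=\mathbb E_k\psi(D-1)$. Let $\Phi=\Phi_\beta(a)$, and let $\Phi^-$ be the loss given that the first rating is negative. Expanding $U^2$ over single raters and ordered pairs gives
$$\Phi=nh\big[\mu_{n-1}+(n-1)h\mu_{n-2}\big],\qquad \Phi^-=(n-1)h\big[\nu_{n-2}+(n-2)h\nu_{n-3}\big].\tag{6}$$
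The last term is absent for $n=2$. Differentiating the product distribution in $a$, with $\beta$ held fixed, gives $\Phi_\beta'(a)=\frac na(\Phi-\Phi^-)$.

**First Step: estimates for $\mu_k$ and $\nu_k$.** Let $\tilde{\mathbb E}_k$ be expectation after reweighting by $\psi(D)/\mu_k$, and put $T=t_D$. Under this law, the probability of $D=j$ is proportional to
$$P^0_k(j)\,\frac{1-t_j}{\cosh\beta j}.$$
Here $P_k^0$ is the law of a symmetric $k$-step walk with step weights $h$ for $0$ and $\omega\sqrt{1-\tau^2}/2$ for each of $\pm1$. That walk moves with probability at most $\omega$.

It follows that $\tilde{\mathbb E}_k[T\mid|D|]=-T^2$. Also, the law of $|D|$ is its law under $P_k^0$ reweighted by a decreasing function. Therefore
$$\sigma_k:=\tilde{\mathbb E}_kT^2\le\tau^2\tilde{\mathbb E}_kD^2\le k\omega\tau^2.\tag{7}$$
The addition formula gives $\psi(D\pm1)/\psi(D)=(1\mp\tau)^2/(1\pm\tau T)^2$. Hence
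$$\frac{\nu_k}{\mu_k}=(1+\tau)^2\,\tilde{\mathbb E}_k(1-\tau T)^{-2}\ge(1+\tau)^2(1-2\tau\sigma_k),\tag{8}$$
and
$$\frac{\mu_{k+1}}{\mu_k}=h+\omega(1-\tau^2)\,\tilde{\mathbb E}_k\frac{1+\tau^2T^2+2\tau^2T}{(1-\tau^2T^2)^2}=1-\omega\tau^2\,\tilde{\mathbb E}_k\frac{1-T^2}{1-\tau^2T^2}.$$
In particular,
$$1-\omega\tau^2\le\frac{\mu_{k+1}}{\mu_k}\le1-\omega\tau^2(1-\sigma_k)\le1.\tag{9}$$

**Second Step: a stationary point.** At $\beta=0$, (6) gives $\Phi>\Phi^-$. If $n=2$, then $\Phi\to4\varepsilon^2$ and $\Phi^-\to4\varepsilon$ as $a\to1$, so the sign changes.

If $n\ge3$, choose $a$ so that $\tau=1/(n-1)$. Put $\eta=\omega\tau^2(1-2\tau)\in[0,\tau]$. By (7),
$$\tau\sigma_{n-2}\le\omega\tau^2(1-\tau),\qquad \tau\sigma_{n-3}\le\eta,\qquad \sigma_{n-3}\le\tau.$$
By (9) and $(1-\tau)(1-\eta)\ge1-2\tau$,
$$\frac{\mu_{n-2}}{\mu_{n-3}}\le1-\omega\tau^2(1-\tau)\le\frac{1-2\eta}{1-\eta}.$$
So (8) gives $\nu_{n-3}\ge(1+\tau)^2(1-\eta)\mu_{n-2}$. Substitute into (6), using $n=(1+\tau)/\tau$ and $\mu_{n-1}\le\mu_{n-2}$:
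$$\begin{aligned}
\frac{\Phi^--\Phi}{nh\mu_{n-2}}&\ge(1+\tau)\big(1-2\omega\tau^2(1-\tau)\big)-1+\frac h\tau\big[(1-\tau^2)(1-\eta)-1\big]\\
&\ge\tau-2\omega\tau^2-h\tau-\frac{h\eta}\tau=\omega^2\tau(1-2\tau)\ge0.
\end{aligned}$$
In both cases, continuity gives a point $a^*$ with $\Phi'_{\beta(a^*)}(a^*)=0$ and $0<\tau\le1/(n-1)$.

**Third Step: conclusion.** For $a\ne a^*$, Bayes optimality and Lemma 3.4 give
$$B(a)\le\Phi_{\beta^*}(a)<\Phi_{\beta^*}(a^*)=B(a^*).$$
So $a^*$ is the unique maximizer. The left side of (2) is $B(1/(1+q))$. For the right side, use (6) with $\mu_k\le1$ and $a^*=1/(1+qe^{-2\beta^*})\le1/(1+r)$. ∎

### A.4 Proof of Lemma 3.6

Fix $p$ and $g_+$, and let $\ell$ be the loss as a function of $1-g_-$. It is constant if $p=1$. For $p<1$ we show that
$$\ell''\le0\ \Longrightarrow\ \ell'<0.\tag{10}$$
This excludes an interior maximum. Reflection gives the same conclusion for $g_+$, and the lemma follows.

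Let $P,M$ denote reporting positive and negative raters, and let $P',M'$ denote silent ones. If $n=2$, then $\ell''$ is a positive multiple of
$$e(M',M')^2-2e(M,M')^2+e(M,M)^2=4-2(1-\tau)^2>0.$$
Assume now that $n\ge3$, so $\tau\le1/2$. For a configuration $W$ of $n-2$ raters and a type $Z$, define
$$\Lambda_Z=e(W,Z,M')^2-e(W,Z,M)^2.$$
With $W$ and $Z$ drawn independently from the structure,
$$\ell'=n(1-p)\,\mathbb E\Lambda_Z,\qquad \ell''=n(n-1)(1-p)^2\,\mathbb E[\Lambda_{M'}-\Lambda_M].$$
Put $G=(1-\tau)\Lambda_{M'}-(1+\tau)\Lambda_M$. We prove that for every $W$,
$$\text{(a) } G>0,\qquad \text{(b) } \Lambda_{P'}\le\Lambda_{M'},\qquad \text{(c) } G\ge2\tau(\Lambda_P-\Lambda_{M'}).$$

These imply (10). Suppose $\mathbb E\Lambda_{M'}\le\mathbb E\Lambda_M$. Then (a) forces both expectations to be negative, and (b) gives $\mathbb E\Lambda_{P'}<0$. By (c), $2\tau\mathbb E\Lambda_P\le(1+\tau)\mathbb E[\Lambda_{M'}-\Lambda_M]\le0$. Since $p<1$, we get $\ell'<0$.

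From now on $D$ and $J$ refer to $W$. Let $W$ have $v-1$ silent raters, and put $b=v\tau$. Then
$$0\le J\le2(v-1),\qquad v+|D|\le n-1,\qquad \tau\le b\le1-\tau|D|.\tag{11}$$

**Proof of (a).** Add two negative raters to $W$, of whom $i\in\{0,1,2\}$ are silent. By (4), the error is $e_i=J-(v-1+i)s_{D-2+i}$. So $\Lambda_M=e_1^2-e_0^2$ and $\Lambda_{M'}=e_2^2-e_1^2$.

Put $t=t_{D-1}$, $s=1+t$ and $w=b(1-t)$. The addition formula gives
$$e_1-e_2=s\frac{1+w+\tau}{1+\tau t}=\rho\big(1+\tau(1-\gamma)\big),\qquad e_0-e_1=s\frac{1+w-\tau}{1-\tau t}=\rho\big(1-\tau(1-\gamma)\big),$$
where
$$\rho=\frac{s(1+w-\tau^2t)}{1-\tau^2t^2}>0,\qquad \gamma=\frac{ws+t(1-\tau^2)}{1+w-\tau^2t}.$$
Substitution yields
$$G=2\rho^2\big(1-\tau^2+\tau^2\gamma^2-X\big),\qquad X=-\frac{2\tau e_1\gamma}{\rho}.\tag{12}$$
It suffices to show $X<1-\tau^2$. This is clear if $e_1\gamma\ge0$.

*Case 1: $e_1<0<\gamma$.* Here $-\tau e_1\le bs$ and $ws=b(1-t^2)\le b$. Therefore
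$$X\le\frac{2b\,\big(b+t(1-\tau^2)\big)}{(1+w-\tau^2t)^2}.$$
If $t\le0$, then $w\ge b$, and
$$X\le\frac{2b^2}{(1+b)^2}\le\frac b2<1-\tau^2.\tag{13}$$
If $t>0$, then $t\le(D-1)\tau$, so (11) gives $b+t\le1-\tau$. Hence $w\ge b(b+\tau)\ge b^2+\tau^2$, and
$$X\le\frac{2b(1-\tau)}{(1+b^2)^2}\le1-\tau<1-\tau^2.$$

*Case 2: $\gamma<0<e_1$.* Here $t<0$. Put $y=\tau e_1>0$ and $R=(1-t)/(1+t)=e^{2\beta|D-1|}$. From $e_1\le2(v-1)-vs$ we get $y\le w$ and $y\le2\beta(v-1)$.

By (11), $|D-1|\le n-v$. Also $\beta(n-1)\le\operatorname{artanh}(\tau)/\tau\le\ln3$, because $\tau\le1/2$. Thus
$$R\le e^{2\beta(n-1)-2\beta(v-1)}\le9e^{-y}\le\frac9{1+y}.$$
We have $\rho\ge s(1+w)$ and $-\gamma\le(1-\tau^2)(-t-ws)/(1+w)$. Since $-2t/s=R-1$, this gives
$$\frac X{1-\tau^2}\le\frac{y(R-1-2w)}{(1+w)^2}.$$
As $w\ge y$, the right side is below $1$ whenever $yR<1+3y+3y^2$. That inequality follows from
$$(1+y)(1+3y+3y^2)-9y=(1-2y)(1-3y)+3y^3>0.$$
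Indeed, $(1-2y)(1-3y)$ is negative only on $(1/3,1/2)$. There it is at least $-1/24$, while $3y^3\ge1/9$.

**Proof of (b).** Replacing $M'$ by $P'$ adds $2$ to the error. Hence $\Lambda_{P'}=\Lambda_{M'}-4(e_1-e_2)<\Lambda_{M'}$.

**Proof of (c).** Put $T=t_D$, $\bar e=J-vs_D$ and $A_\pm=b(1-T^2)/(1\pm\tau T)$. The four relevant errors are
$$e_1=\bar e+A_-,\quad e_2=\bar e-s_D,\quad e(W,P,M)=\bar e+s_D,\quad e(W,P,M')=\bar e-A_+.$$
Since $A_--A_+=\tau T(A_++A_-)$,
$$\Lambda_P-\Lambda_{M'}=A_+^2+A_-^2-2s_D^2+2\tau\bar eT(A_++A_-).\tag{14}$$
By (11), $b\le1-|T|$.

If $T\ge0$, then $A_\pm\le s_D(1-T)$ and $\tau\bar e\le1$. So (14) is at most $2s_DT\,[2-s_D(2-T)]\le0$, and (a) finishes this case.

If $T<0$, then $|T|\ge\tau$. So $b(1-T)\le1-T^2\le1-\tau|T|$, which gives $A_\pm\le s_D$. Both sides of (c) are affine in $J$, so it is enough to check the two endpoints.

- If $J=2(v-1)>0$, then $\bar e\ge v-2\ge0$. So (14) is nonpositive, and (a) applies.
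- If $J=0$, then (14) is at most $4b|T|s_D^2\le s_D^2$. Here $e_1<0$ and $t<0$, so either $X\le0$ or (13) applies. In both cases $X\le b/2\le(1-\tau)/2$. Also $\rho=(e_0-e_2)/2\ge s_D$. By (12) and $\tau\le1/2$,
$$G\ge2s_D^2\Big(\frac{1+\tau}2-\tau^2\Big)\ge2\tau s_D^2.$$

This proves (c) and the lemma. ∎

### A.5 Proof of Theorem 3.2

By Lemmas 3.3, 3.5 and 3.6, it suffices to consider binary structures with $g_\pm\in\{q,1\}$. The corner $(1,1)$ has loss zero. By Lemmas 3.4 and 3.5 and reflection, the corners $(q,1)$ and $(1,q)$ have maximum loss $B$. The corner $(q,q)$ has maximum loss $C$. So the worst-case loss of $f^R$ is $\max\{B,C\}$.

To see that $C\le2B$, draw data from $\theta_0(p)$. Revealing all silent negative raters produces data from $\theta_+(p)$, and by (4) this can only raise the error. By reflection, revealing all silent positive raters produces data from $\theta_-(1-p)$ and can only lower it. The original error lies between these two errors, so its square is at most the sum of their squares. Each square has mean at most $B$.

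If $C\le B$, then $f^R$ attains the Bayes lower bound. So $V=B$, $f^R$ is minimax, and the mixture is least favorable.

Conversely, suppose $V=B$. A minimax aggregator exists by compactness, and it must be Bayes for the mixture of $\theta_\pm(a^*)$. Every binary observation has positive probability under this mixture. So the aggregator equals $f_{\beta^*}$ on all binary data, and $C\le V=B$. ∎

### A.6 Proof of Theorem 4.1

Take $\beta=\beta^*$. We first bound $C$. By symmetry, assume $d=2p-1\ge0$. Under $\theta_0(p)$, condition on $U$, and put $N=n-U$ and $T=t_D$. The conditional loss is
$$U(1-d^2)+U^2\big[(d-\mathbb ET)^2+\operatorname{Var}T\big].$$
The Lipschitz bound gives $\operatorname{Var}T\le\tau^2N(1-d^2)$.

For $1\le k\le N$ we have $t_N/N\le t_k/k\le\tau$ and $\Pr(D=k)\ge\Pr(D=-k)$. Hence $dt_N\le\mathbb ET\le N\tau d$. If $U\ge1$, then $N\tau\le1$, so $0\le d-\mathbb ET\le d(1-t_N)$. Averaging over $U$,
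$$L(f_\beta,\theta_0(p))\le(1-d^2)\bar C+d^2L(f_\beta,\theta_+(1)),$$
where
$$\bar C=\lambda+\tau^2\,\mathbb E[U^2N]=\lambda\big[1+\tau^2(n-1)q\,(1+(n-2)\varepsilon)\big].$$
Evaluating the loss at $p=1/2$ for a lower bound, we obtain
$$\lambda<\lambda+\mathbb E_{\theta_0(1/2)}[U^2T^2]\le C\le\max\{B,\bar C\}.\tag{15}$$
By Theorem 3.2, it remains to compare $C$ with $B$.

**Part 1.** Lemma 3.5 gives $\bar C\le\lambda(1+q\xi)$, where $\xi=\varepsilon+q/(n-1)$. By (2), $\bar C\le B$ holds if
$$(n-1)\varepsilon\ge q(1+q)\big(1+(1+q)\xi\big).$$
If $(n-4)\varepsilon\ge2$, then $\xi\le3\varepsilon/2$. The right side is then at most
$$(1-\varepsilon)(2-\varepsilon)(1+3\varepsilon)=2+3\varepsilon-8\varepsilon^2+3\varepsilon^3\le2+3\varepsilon\le(n-1)\varepsilon.$$

**Part 2.** If $\lambda\le2-10/n$, then $(n+2)\varepsilon\le2-6/n$. With $r=q(1-2/n)$,
$$r(1+r)\ge3r-1\ge2-3\varepsilon-6/n\ge(n-1)\varepsilon.$$
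Now (2) and (15) give $B\le\lambda<C$.

**Part 3.** By the first two parts, we may assume $\lambda=2+x/n$ with $x$ in a fixed bounded interval. All error terms below are uniform in $x$.

Lemma 3.5 and (1) give $\tau=O(1/n)$ and $nh=1+O(1/n)$, where $h=a^*\varepsilon$. For $k\le n$, (7) gives $\sigma_k=O(1/n)$. The equality in (8), together with (9), then gives
$$\nu_k/\mu_k=(1+\tau)^2+O(n^{-2}),\qquad \mu_{k+1}/\mu_k=1-\tau^2+O(n^{-3}).$$
By (6), the stationarity condition $\Phi=\Phi^-$ becomes
$$(1+\tau)^2=\frac n{n-1}\cdot\frac{1+(n-1)h}{1+(n-2)h}+O(n^{-2})=1+\frac3{2n}+O(n^{-2}).$$
Thus, up to $O(n^{-2})$,
$$\tau=\frac3{4n},\qquad 2a^*=1+\frac7{4n},\qquad nh=1+\frac{2x+7}{4n},\qquad \mu_{n-1}=\mu_{n-2}=1-\frac9{16n}.$$
Substituting into (6) and into the formula for $\bar C$,
$$B=2+\frac{12x+25}{8n}+O(n^{-2}),\qquad \bar C=2+\frac{8x+27}{8n}+O(n^{-2}).$$
Finally, $T^2=\tau^2D^2+O(\tau^4D^4)$, and under $\theta_0(1/2)$ we have $\mathbb E[U^2D^4]\le3n^2\,\mathbb EU^2=O(n^2)$. So (15) gives $\bar C-O(n^{-2})\le C\le\max\{B,\bar C\}$. Since $B-\bar C=\frac{2x-1}{4n}+O(n^{-2})$, the claim follows. ∎

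### A.7 Proof of Theorem 4.2

**Lower bound.** Draw $p\sim\mathrm{Beta}(\alpha/2,\alpha/2)$, use $\theta_0(p)$, and put $d=2p-1$. Then $\mathbb E(1-d^2)=\frac\alpha{\alpha+1}$. After $N$ observations, the expected posterior variance of $d$ is $\frac{\alpha}{(\alpha+1)(\alpha+N)}$. Silence is independent of the ratings, so the Bayes loss equals
$$\frac\alpha{\alpha+1}\,\mathbb E\Big[U+\frac{U^2}{\alpha+n-U}\Big].$$
Since $\mathbb EU=\lambda$ and $\mathbb EU^2=\lambda(1+(n-1)\varepsilon)$, this proves (3). Choosing $\alpha=n/(\sqrt{1+\lambda}-1)$ gives the lower half of the expansion.

**Upper bound.** By Lemma 3.3 we may take $m=2$. Fix $c$ with $1-1/\sqrt{1+\lambda}<c<3/4$, and fix a small $\delta>0$. Choose a smooth even function $\kappa$ with values in $[c,3/4]$, equal to $c$ near $0$ and to $3/4$ outside $(-\delta,\delta)$. Put $\varphi(y)=y\kappa(y)$ and
$$f=\frac{D+U\varphi(D/n)}n.$$
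Parametrize structures by $z=(d,\lambda_+,\lambda_-)$. Here $d=2p-1$, and $\lambda_\pm\in[0,\lambda(1\pm d)/2]$ are the expected numbers of silent positive and negative raters. This parameter set is compact and does not depend on $n$. Define
$$F_1=\lambda_+(1-\varphi)^2+\lambda_-(1+\varphi)^2,\qquad F_2=\big(\lambda_+(1-\varphi)-\lambda_-(1+\varphi)\big)^2.$$
Expanding the squared error over single raters and ordered pairs gives
$$L(f,z)=\mathbb E_{n-1}F_1(D/n)+(1-1/n)\,\mathbb E_{n-2}F_2(D/n).$$
With $n-j$ raters, $D/n$ has mean $d-(jd+\lambda_+-\lambda_-)/n+O(n^{-2})$ and variance $(1-d^2)/n+O(n^{-2})$. Its third absolute central moment is $O(n^{-3/2})$. By Taylor's theorem, uniformly in $z$,
$$L(f,z)=H_0(z)+H_1(z)/n+O(n^{-3/2}),$$
where $H_0(z)=F_1(d)+F_2(d)$ and $H_1$ is continuous. At $z_0=(0,\lambda/2,\lambda/2)$ we have $H_0=\lambda$ and $H_1=\lambda(1+\lambda)c^2$.

We claim that $z_0$ is the unique maximizer of $H_0$. For fixed $d$, $H_0$ is convex in $(\lambda_+,\lambda_-)$. So it suffices to show $H_0<\lambda$ at every corner other than $z_0$.

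- At $(0,0)$, $H_0=0$.
- When both coordinates are maximal, $H_0=\lambda\big[1-d^2+(1+\lambda)d^2(1-\kappa(d))^2\big]$. By the choice of $c$, this is below $\lambda$ for $d\ne0$.
- At $(\lambda p,0)$, $H_0=\lambda p(1+\lambda p)(1-\varphi(d))^2$. For $|d|<\delta$ this is $\lambda/2+\lambda^2/4+O(\delta)$, which is below $\lambda$ for small $\delta$. For $|d|\ge\delta$ it is below $\lambda$ because $\lambda<2$ and, by the AM–GM inequality,
$$p(1+2p)(1-3d/4)^2=(1+d)(1+d/2)(1-3d/4)^2\le1.$$
The remaining corner follows by reflection.

Outside any neighborhood of $z_0$, $H_0$ is thus bounded away from $\lambda$. By continuity of $H_1$,
$$\max_zL(f,z)\le\lambda+\frac{\lambda(1+\lambda)c^2+o(1)}n.$$
Letting $c$ decrease to $1-1/\sqrt{1+\lambda}$ completes the proof. ∎
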